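# The Communication Complexity of Distributed Attention, or Are Ring and Mesh Attention Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-context Transformers split each attention head across many devices, and the traffic between these devices limits how far they scale. With $N$ tokens, head dimension $d$ and $P$ devices, Ring Attention delivers $\Theta(Nd)$ words to every device. Two-dimensional schemes such as Mesh-Attention deliver $\Theta(Nd/\sqrt P)$. *Can any algorithm do better?* Existing lower bound methods assume that the algorithm forms every entry of $QK^T$. Without that assumption, the best bound known to us is the input size per device, $\Omega(Nd/P)$.

We answer the question for long contexts. In every exact protocol built from arithmetic, exponentials and logarithms, some device holds or receives at least $2Nd/\sqrt P-2^{P+2}d^2$ words. The number of rounds, the encoding of messages and the amount of local work are unrestricted. The leading term is exactly what two-dimensional tiling spends on queries and keys. The order $Nd/\sqrt P$ remains optimal up to nearly $\log^2(N/d)$ devices. We also determine the tradeoff with local memory, which shows that Ring Attention is optimal at minimal memory.

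Finally, we treat every analytic weight function that satisfies no algebraic differential equation, a class that includes arbitrarily small perturbations of the exponential. For these we prove the bound $2Nd/\sqrt P-d^2$ for all $P$, against arbitrary smooth local computation.

## 1 Introduction

A Transformer [VSP+17] with a long context does not fit on one accelerator. Its $N$ tokens are divided among $P$ devices, which cooperate to compute $\mathrm{softmax}(QK^T)V$. Ring Attention [LZA24] keeps the queries in place and shows every key and value to every device. Each device receives $\Theta(Nd)$ words, however large $P$ is. On 256 GPUs, this communication has been measured at about 90% of the running time of attention [CCZ+25]. Recent systems instead give each device a square tile of $QK^T$, reducing the cost to $\Theta(Nd/\sqrt P)$ [Ela25, CCZ+25].

Dao et al. [DFE+22] named the analysis of data movement between GPUs as a direction for future work. Its basic question is whether $Nd/\sqrt P$ is optimal. A counting argument shows that it is, provided that every score $(QK^T)[i,j]$ is formed on some device. Nothing in the problem requires this. If the exponential is replaced by $1+t^2$, the devices only need to add up some moment tensors, and $O(Nd/P+d^3)$ words suffice. The exponential also has structure to exploit. It factors over the coordinates, and over the terms of any fast matrix multiplication identity. Devices can therefore exponentiate fragments or coded combinations of scores and combine the results later.

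We show that, for long contexts, no such method improves on tiling by more than a constant factor.

### 1.1 Related Work

The pebble game of Hong and Kung [HK81] and its distributed versions [ITT04, DGK+13] bound the communication needed to execute a given computation graph. For attention on a two-level memory, Saha and Ye [SY24] allow any matrix multiplication algorithm, under the assumption that all scores are computed. Their argument cuts an execution into epochs and bounds the number of scores that a short message can determine. We use both ideas, and we sharpen their compression bound. Later I/O lower bounds for attention also concern particular classes of algorithms [PSZ26, BCCG26].

Two-party arguments apply to all algorithms and give bounds of order $Nd$ [HO25]. They cannot exceed the input size, so they yield only $\Omega(Nd/P)$ per device. For protocols that exchange bits there is a barrier to going further. A Boolean circuit of size $s$ can be evaluated with $O(s/P)$ bits per device, so a stronger bound would imply superlinear circuit lower bounds (see also [DKO14]).

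We work with exact real words. Communication with smooth real messages goes back to Abelson [Abe80]. Circuits with $\exp$ and $\ln$ gates were used to study the running time of Transformers by Saha, Xu, Ye and Yu [SXYY26]. Lin and Myrisiotis [LM26] extended those bounds to programs that branch.

### 1.2 Our Contributions

The *load* of a protocol is the largest number of words that one device starts with or receives. A protocol is *elementary* if its local computations use real constants, $+,-,\times,\div,\exp$ and $\ln$. It is *smooth* if they are arbitrary $C^\infty$ functions. Values have dimension $d'\ge1$. Two-dimensional tiling has load at most $(2d+2d'+1)N/\sqrt P$ (Proposition 2.2).

**Theorem 1.1.** *Every elementary protocol for softmax attention on $P$ devices has load*
$$W\ \ge\ \frac{2Nd}{\sqrt P}-2^{P+2}d^2 .$$

The subtracted term does not depend on $N$. For $d'=d$, tiling is therefore optimal within a factor $2+\frac1{2d}+o(1)$ as $N\to\infty$. For scalar values the factor is $1+\frac3{2d}+o(1)$, so the constant $2$ in the theorem cannot be increased. With a smaller constant, we can allow almost quadratically more devices.

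**Theorem 1.2.** *There is an absolute constant $C$ such that, if $N/d\ge 2^{C\sqrt P\log P}$, every elementary protocol for softmax attention on $P$ devices has load at least $Nd/\sqrt P$.*

The difficulty is that these bounds exceed the input size by a factor of order $\sqrt P$. We overcome it by finding a much larger input inside the protocol. Using Ax's theorem, we show that any elementary protocol for attention also computes attention with an arbitrary small $N\times N$ bias matrix, once its $\exp$ and $\ln$ gates are shifted by suitable constants. The shifts act as linear shares of the bias.

A compression bound shows that each device's share determines only about $W^2/(4d^2)$ dimensions of the bias. On the dimensions that no device determines, the protocol must solve a number-on-forehead problem [BNS92]. If there are $\Omega(N^2)$ of these, that problem requires $\Omega(N^2/2^P)$ words in total.

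For most other weight functions, no restriction on $P$ is needed. Call an analytic function $\varphi:\mathbb R\to(0,\infty)$ *differentially transcendental* if $t,\varphi,\varphi',\varphi'',\dots$ are algebraically independent over $\mathbb R$. By Hölder's theorem on the Gamma function [Höl87], $\exp(t+\eta/\Gamma(t))$ is an example for every $\eta\neq0$.

**Theorem 1.3.** *Let $\varphi$ be differentially transcendental. For every $P$, every smooth protocol for attention with weight function $\varphi$ has load at least $2Nd/\sqrt P-d^2$.*

The protocol may be designed for $\varphi$, and need not evaluate $\varphi$ anywhere. Thus any protocol that beats tiling asymptotically must rely on a differential equation satisfied by its weight function.

Our last result accounts for local memory.

**Theorem 1.4.** *Consider elementary protocols for softmax attention with $N/d\ge2^{2CP\log P}$, or smooth protocols for a differentially transcendental weight function with $N/d\ge P$. Every such protocol with memory $M$ per device has load*
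$$W\ \ge\ \max\left(\frac{Nd}{\sqrt P},\ \frac{N^2d^2}{8PM}\right).$$

For $d'\le d$, rectangular tiles match this bound up to a constant factor. At $M=\Theta(Nd/P)$ the bound is $\Omega(Nd)$, which is the load of Ring Attention.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and assume $N\ge2$. The entries of a matrix $A$ are $A[i,j]$.

### 2.1 Attention

The input is $x=(Q,K,V)\in\mathbb R^n$, where $Q,K\in\mathbb R^{N\times d}$ and $V\in\mathbb R^{N\times d'}$. The *scores* are $s_{ij}=(QK^T)[i,j]$. For $\gamma\in\mathbb R^{N\times N}$, put $s_\gamma=\sum_{i,j}\gamma[i,j]s_{ij}$.

Given a positive, nonconstant analytic weight function $\varphi$, row $i$ of the output is the average of the rows of $V$ with weights proportional to $\varphi(s_{ij})$. Softmax attention is the case $\varphi=\exp$. Our lower bounds use only the first output column. With $v_j=V[j,1]$, its entries are
$$o_i=\frac1{D_i}\sum_j\varphi(s_{ij})v_j,\qquad D_i=\sum_j\varphi(s_{ij}).$$
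Each $v_j-o_i$ is a nonzero analytic function, because $o_i$ also depends on the other values.

### 2.2 Protocols

**Definition 2.1 (Protocol).** A protocol on $P$ devices gives each device a subset of the coordinates of $x$. The subsets may overlap. It then produces a finite sequence of real *words*. Each word has an author and is a function of the author's current *view*, the list of coordinates and words that the author has been given so far. A word is either delivered to one or more other devices, or declared to be an output entry. The *load* $W$ is the largest size of a final view.

The protocol is *elementary* if each device computes its words by a straight-line program with real constants and gates $+,-,\times,\div,\exp,\ln$. It is *smooth* if each word is a $C^\infty$ function of the view. We require it to be defined and correct only on some open ball $\Omega\subset\mathbb R^n$.

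This local requirement covers algorithms that branch on a bounded number of comparisons, for example to subtract a row maximum or to route data. At each comparison, the tested quantity either vanishes on the whole current ball or has a constant sign on a smaller ball. Hence the execution path is constant on some ball (see [LM26]).

A protocol has *memory $M$* if each device keeps a state of at most $M$ words, initially its input coordinates. On receiving a word, the device replaces its state by a function of the state and that word. It authors words as functions of its state. These functions are elementary or smooth, as the protocol is.

On every ball, the first output column depends on each entry of $Q$ and $K$. So each of these $2Nd$ entries is held initially by some device. Discard the other output columns, and let $z_1,\dots,z_R$ be the remaining words. At most $PW-2Nd$ words are delivered and $N$ are outputs, so
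$$R\le PW. \tag{1}$$

### 2.3 The Tiling Protocol

The upper bounds are known [DGK+13, Ela25, CCZ+25]. We recall them to fix the constants.

**Proposition 2.2.** *If $P$ is a square dividing $N$, attention has a protocol of load at most $(2d+2d'+1)N/\sqrt P$. If $d'\le d$, $P\le N$ and $M\ge cNd/P$ for a suitable constant $c$, it has a protocol with memory $M$ and load $O(Nd/\sqrt P+N^2d^2/(PM))$. These protocols are smooth, and are elementary for softmax.*

*Proof.* Index the devices and their shards of tokens by $(a,b)\in[r_1]\times[r_2]$. Device $(a,b)$ gathers the queries of the shards $(a,\cdot)$. It streams through the keys and values of the shards $(\cdot,b)$, accumulating a numerator and a denominator for each query. It sends these $d'+1$ words to the query's owner, which adds them up and divides.

Taking $r_1=r_2=\sqrt P$ gives the first claim. For $r_1\ge r_2$ and $d'\le d$, the memory is $O(Nd/r_1)$ and the load is $O(Nd/r_2)$. The second claim follows by taking $r_1=\Theta(\max(\sqrt P,Nd/M))$ and $r_2=\lfloor P/r_1\rfloor$. ∎

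## 3 Communication Complexity of Softmax Attention

### 3.1 A Sharp Compression Bound

We first bound the number of scores that $m$ words can determine. Over large finite fields, Saha and Ye [SY24] use Vandermonde matrices to obtain $O(m^2/d^2+m)$. We need a real version that allows linear combinations of scores and has the best constant. The vertex deletion step below is standard in rigidity theory (see [KNN16]).

**Lemma 3.1.** *Let $U\subset\mathbb R^{N\times N}$ be a subspace of dimension $B$. Suppose that the map*
$$\gamma\mapsto\nabla_{Q,K}\,s_\gamma=(\gamma K,\ \gamma^TQ)$$
*has rank at most $m$ on $U$ for all $(Q,K)$ in a nonempty open set. Then $B\le (m+d^2)^2/(4d^2)$.*

*Proof.* Assume $B\ge1$. Minors are polynomials, so the rank bound holds for all $Q,K$. It therefore also holds for $E_1UE_2$ whenever $E_1,E_2$ are invertible diagonal matrices, since these can be absorbed into $Q$ and $K$.

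Order the positions $(i,j)$ by $Ni+j$. Choose a basis of $U$ whose first nonzero entries equal $1$ and occupy a set $I$ of $B$ distinct positions. Take $E_1=\mathrm{diag}(\epsilon^{Ni})$ and $E_2=\mathrm{diag}(\epsilon^{j})$, and rescale each transformed basis element to have first entry $1$. As $\epsilon\to0$, the basis tends to the unit matrices at the positions in $I$. An upper bound on rank survives limits. We may thus assume that $U$ consists of all matrices supported on $I$.

View $I$ as a bipartite graph. Let $Q$ and $K$ both have rows $(1,i,\dots,i^{d-1})$, so that any set of at most $d$ rows is independent. Consider a row vertex $i$ of degree $\Delta$. Row $i$ of $\gamma K$ depends only on the edges at $i$, and has rank $\min(\Delta,d)$ as a function of them. Deleting $i$ therefore lowers the rank of the whole map by at least $\min(\Delta,d)$. The same holds for column vertices.

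Repeatedly delete a vertex of least positive degree, and number the edges $B,B-1,\dots,1$ as they disappear. A bipartite graph with least positive degree $\Delta$ has at least $\Delta^2$ edges. So the edges removed with a vertex of degree $\Delta$ have numbers $b>\Delta^2-\Delta$. Let $k(b)$ be the positive integer $k$ with $k^2-k<b\le k^2+k$. These edges have $k(b)\ge\Delta$, and hence
$$m\ \ge\ \sum_{b=1}^B\min\left(1,\frac d{k(b)}\right).$$
Each value $k$ is taken by $2k$ integers $b$. With $k=k(B)$, this gives $\sum_{b\le B}1/k(b)=k+B/k-1\ge2\sqrt B-1$. Truncating the terms at $1$ loses at most $\sum_{k<d}2k(d/k-1)=d^2-d$. Thus $m\ge2d\sqrt B-d^2$. ∎

### 3.2 Every Elementary Protocol Computes Biased Attention

We use the following theorem, applied to the field of fractions of the analytic functions on $\Omega$.

**Theorem 3.2 (Ax [Ax71, Theorem 3]).** *Let $f_1,\dots,f_k$ be analytic functions on $\Omega$ that are linearly independent over $\mathbb Q$ modulo constants. Then*
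$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})\ \ge\ k+\operatorname{rank}(\partial f_i/\partial x_j),$$
*where the rank is the generic rank.*

Fix an elementary protocol for softmax attention. Merge the local programs into one program, remembering which device owns each gate. Append *reference gates*, owned by no device, that compute $s_{ij}$ and $e_{ij}=\exp(s_{ij})$ directly from the input.

Let $\mathcal G$ be the set of all $\exp$ and $\ln$ gates. Each $g\in\mathcal G$ gives analytic functions $a_g$ and $b_g=\exp(a_g)$ on $\Omega$. For an $\exp$ gate they are its argument and value. For a $\ln$ gate they are its value and argument.

For small $\delta\in\mathbb R^{\mathcal G}$, define the *$\delta$-shifted run* as follows. An $\exp$ gate $g$ maps $a$ to $\exp(a+\delta_g)$, and a $\ln$ gate $g$ maps $b$ to $\ln b-\delta_g$. In both cases $\ln b_g-a_g=\delta_g$. Let $\beta(\delta)\in\mathbb R^{N\times N}$ list the shifts of the reference gates $e_{ij}$. Define
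$$\mathcal R=\Big\{\lambda\in\mathbb Z^{\mathcal G}:\ \sum_g\lambda_ga_g\text{ is constant on }\Omega\Big\},\qquad \mathcal Z=\mathcal R^\perp\subset\mathbb R^{\mathcal G}.$$

**Lemma 3.3.** *There is a point $x_0\in\Omega$ at which $v_j\ne o_i$ for all $i,j$, with the following property. For all sufficiently small $\delta\in\mathcal Z$, the outputs $o_i(\delta)$ of the $\delta$-shifted run on $x_0$ satisfy*
$$\sum_j\exp\big(s_{ij}+\beta(\delta)[i,j]\big)\,\big(v_j-o_i(\delta)\big)=0. \tag{2}$$

*Proof.* Let $h=\dim\mathcal Z$. This is the dimension of the $\mathbb Q$-span of the $a_g$ modulo constants. Choose $h$ independent $a_g$. Add some coordinates of $x$, say $t$ of them, to obtain a basis modulo constants of the $\mathbb Q$-span of all $a_g$ and all coordinates. This basis has Jacobian rank $n$, so Theorem 3.2 gives transcendence degree at least $h+t+n$. Discarding the exponentials of the $t$ added coordinates, we get
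$$\operatorname{trdeg}_{\mathbb R}\mathbb R\big(x,(a_g,b_g)_{g\in\mathcal G}\big)\ \ge\ n+h. \tag{3}$$

Let $\Phi(x,\delta)$ be the vector of inputs and gate values in the shifted run. Let $\mathcal V$ be the real Zariski closure of $\Phi(\Omega,0)$. Analytic functions on a ball form an integral domain, so $\mathcal V$ is irreducible. By (3), $\dim\mathcal V\ge n+h$.

The singular points of $\mathcal V$ form a proper algebraic subset, and near every other point $\mathcal V$ is a manifold of dimension $\dim\mathcal V$ [BCR98, §3.3]. Hence $\Phi(x_0,0)$ is nonsingular for a dense open set of $x_0$. Choose such an $x_0$ with all $v_j\neq o_i$.

For $Y\in\mathcal V$ near $\Phi(x_0,0)$, read $x,a_g,b_g$ from $Y$ and set
$$\Psi(Y)=\big(x,\ (\ln b_g-a_g)_{g\in\mathcal G}\big).$$
For $\lambda\in\mathcal R$, there is a constant $\kappa$ such that $\sum\lambda_ga_g=\kappa$ and $\prod b_g^{\lambda_g}=e^\kappa$ on $\Phi(\Omega,0)$. After clearing denominators these are polynomial identities, so they hold on $\mathcal V$. Thus $\Psi$ takes values in $\mathbb R^n\times\mathcal Z$.

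The identities that define the arithmetic gates also hold on $\mathcal V$. Induction over the gates then gives $\Phi(\Psi(Y))=Y$. So $\Psi$ is an immersion from a manifold of dimension at least $n+h$ into a space of dimension $n+h$. Its image must contain a neighborhood of $(x_0,0)$.

It follows that $\Phi(x_0,\delta)\in\mathcal V$ for all small $\delta\in\mathcal Z$. By correctness, the polynomial $\sum_je_{ij}(v_j-o_i)$ vanishes on $\Phi(\Omega,0)$, and therefore on $\mathcal V$. Evaluating it at $\Phi(x_0,\delta)$ gives (2). ∎

Next we show that most of the bias can be hidden from a small set of devices. For $S\subset[P]$, let $\mathcal Z_S$ consist of the $\delta\in\mathcal Z$ that vanish on every gate owned by a device in $S$.

**Lemma 3.4.** *For each $S\subset[P]$ there is a set $I_S\subset[N]^2$, with $I_\emptyset=\emptyset$ and*
$$|I_S|\le\frac{(|S|W+d^2)^2}{4d^2},$$
*such that $\beta(\mathcal Z_S)$ projects onto $\mathbb R^{[N]^2\setminus I_S}$.*

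*Proof.* Let $U=\beta(\mathcal Z_S)^\perp$ and $\gamma\in U$. Regard $\gamma$ as a vector in $\mathbb R^{\mathcal G}$ supported on the reference gates. It lies in $\mathcal Z_S^\perp$, which is spanned by $\mathcal R$ and the unit vectors of the gates owned by $S$. Pairing with $(a_g)_g$ shows that, on $\Omega$,
$$s_\gamma=\text{constant}+\sum_{g\text{ owned by }S}\mu_ga_g$$
for some reals $\mu_g$. If $S=\emptyset$, this forces $\gamma=0$.

In general, each $a_g$ on the right is a smooth function of the views of $S$, which contain at most $|S|W$ words. At every point of $\Omega$, the gradients $\nabla s_\gamma$ for $\gamma\in U$ thus span a space of dimension at most $|S|W$. Lemma 3.1 bounds $\dim U$. Finally, a subspace of codimension $\dim U$ projects onto the complement of some set of $\dim U$ coordinates. Take that set as $I_S$. ∎

### 3.3 A Number-on-Forehead Lower Bound

The next lemma extracts a generalized inner product from (2), in which every device is blind to one factor. Its last step is the singular locus argument for sums of products [Kum19, AH20].

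**Lemma 3.5.** *If $S_1\cup\dots\cup S_k=[P]$, then at most $(2^{k+1}-2)PW$ positions lie outside $I_{S_1}\cup\dots\cup I_{S_k}$.*

*Proof.* Let $F$ be the set of these positions. Put $S_0=\emptyset$ and $A=\{0,\dots,k\}$. By Lemma 3.4, for each $\ell\in A$ there is a linear map $\sigma_\ell:\mathbb R^F\to\mathcal Z_{S_\ell}$ such that $\beta(\sigma_\ell y)$ agrees with $y$ on $F$. Since $I_\emptyset=\emptyset$, we can also make $\beta(\sigma_0y)$ vanish outside $F$.

Run the protocol on $x_0$ with shift
$$\delta=\sigma_0y_0+\dots+\sigma_ky_k.$$
Every word becomes a power series in $y_0,\dots,y_k\in\mathbb R^F$. For a series $f$ and $J\subset A$, let $f^J$ be its part of degree one in each $y_\ell$ with $\ell\in J$ and degree zero in the others. Then
$$(fg)^A=\sum_{J\subset A}f^Jg^{A\setminus J}. \tag{4}$$
Let $\mathcal I$ be the polynomial ideal generated by all $z_r^J$ with $J\neq\emptyset,A$. By (1), it has $\rho\le(2^{k+1}-2)PW$ homogeneous generators, each of degree between $1$ and $k$.

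We claim that $z_r^A\in\mathcal I$ for every $r$. The author of $z_r$ belongs to some $S_\ell$, so the shifts of its gates do not involve $y_\ell$. Expanding its computation in the earlier words gives
$$z_r=f_0+\sum_{t<r}\big(z_t-z_t(0)\big)f_t$$
for power series $f_t$, where $f_0$ does not involve $y_\ell$. Hence $f_0^A=0$. By (4), the rest of $z_r^A$ is a polynomial combination of the $z_t^J$ with $t<r$ and $J\ne\emptyset$. The claim follows by induction.

Put $c_{ij}=e^{s_{ij}}(v_j-o_i(0))$, which is nonzero. Summing (2) over $i$ gives
$$\sum_{i,j}c_{ij}\,e^{\beta(\delta)[i,j]}=\sum_i\big(o_i(\delta)-o_i(0)\big)\sum_je^{s_{ij}+\beta(\delta)[i,j]}.$$
Each $o_i$ is a word, so the $A$-part of the right side lies in $\mathcal I$. On the left, positions outside $F$ do not involve $y_0$. The $A$-part of the left side is therefore
$$T=\sum_{(i,j)\in F}c_{ij}\prod_{\ell=0}^ky_\ell[i,j].$$
Since $T\in\mathcal I$ has degree $k+1$, we can write $T=\sum_{t=1}^\rho G_tH_t$ with all $G_t,H_t$ homogeneous of positive degree.

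The common complex zero set of these $2\rho$ forms contains the origin, so it has codimension at most $2\rho$. By the product rule, $\nabla T$ vanishes on it. On the other hand, $\nabla T=0$ exactly when, for each $(i,j)\in F$, at least two of $y_0[i,j],\dots,y_k[i,j]$ are zero. This set has codimension $2|F|$. Hence $|F|\le\rho$. ∎

### 3.4 Few Devices: The Sharp Constant

*Proof of Theorem 1.1.* Apply Lemma 3.5 to the $P$ singletons. With Lemma 3.4, it gives
$$N^2\le P\,\frac{(W+d^2)^2}{4d^2}+(2^{P+1}-2)PW.$$
Therefore
$$\frac{4N^2d^2}{P}\le(W+d^2)^2+(2^{P+3}-8)d^2W\le\big(W+2^{P+2}d^2\big)^2 .$$
Taking square roots proves the theorem. ∎

### 3.5 More Devices: Up to $\log^{2-o(1)}(N/d)$

To reduce the exponential loss, we cover the devices by about $\sqrt P\log P$ groups. Different positions may use different covers.

*Proof of Theorem 1.2.* For $P\le4$, the bound follows from $W\ge2Nd/P$. Let $P>4$, and put
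$$g=\lfloor\sqrt P/2\rfloor\ge\sqrt P/4,\qquad t=\lceil16\sqrt P\rceil,\qquad L=\lceil16\sqrt P\ln P\rceil .$$
Form groups $S_1,\dots,S_L$, each from $g$ independent uniform samples of $[P]$. A fixed collection of at least $L/2$ groups misses a fixed set of $t$ devices with probability at most
$$e^{-tgL/(2P)}\le e^{-tL/(8\sqrt P)}\le e^{-L}P^{-t}.$$
There are at most $2^LP^t$ such choices. So we can fix the groups so that any $L/2$ or more of them cover all but fewer than $t$ devices.

Suppose that $W<Nd/\sqrt P$. For large $C$, the hypothesis gives $d^2\le Nd/(8\sqrt P)$. Lemma 3.4 then yields $|I_{\{p\}}|<N^2/(3P)$ for each device $p$, and $|I_{S_\ell}|<N^2/10$ for each group. At most $N^2/5$ positions lie in more than half of the sets $I_{S_\ell}$. Hence at least $N^2/3$ positions lie in no $I_{\{p\}}$ and avoid at least half of the $I_{S_\ell}$.

Among these positions, at least $2^{-L}N^2/3$ avoid the same collection of groups. Complete that collection to a cover by adding fewer than $t$ singletons. Lemma 3.5 gives
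$$2^{-L}N^2/3\ \le\ 2^{L+t+1}PW\ <\ 2^{L+t+1}\sqrt P\,Nd .$$
Thus $N/d<2^{O(\sqrt P\log P)}$, which is a contradiction for large $C$. ∎

## 4 Communication Complexity with Other Weight Functions

Let $\varphi$ be differentially transcendental, and fix a smooth protocol for it. We show that the gradient of every score lies in the span of the gradients of a single view. The proof linearizes the protocol, and then shows that a linear superposition of functions of the views cannot otherwise contain all functions of that score. Linear superpositions play a similar role in work on Hilbert's thirteenth problem [VH67].

### 4.1 Linearizing the Protocol

**Lemma 4.1.** *There is a point $x_0\in\Omega$ such that, for each $i$, the coordinates of $x_0$ and the numbers $\varphi^{(k)}(s_{ij}(x_0))$, for $j\in[N]$ and $k\ge0$, are algebraically independent over $\mathbb Q$.*

*Proof.* Fix $i$ and a nonzero rational polynomial in $x$ and the $\varphi^{(k)}(s_{ij})$. Where $Q[i,1]\neq0$, replace the coordinates $K[j,1]$ by $t_j=s_{ij}$. This change is birational. After clearing denominators, we obtain a nonzero polynomial in the remaining coordinates, the $t_j$, and the $\varphi^{(k)}(t_j)$.

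For each $j$, the monomials in $t_j,\varphi(t_j),\varphi'(t_j),\dots$ are linearly independent functions. Products of linearly independent families in disjoint variables are linearly independent. So our polynomial defines a nonzero analytic function, whose zero set has measure zero. Choose $x_0$ outside the countably many such sets. ∎

From now on, replace every function by its Taylor series at $x_0$, an element of $\mathbb R[[X]]$ with $X=x-x_0$. Let $\mathbb K$ be the field of fractions of this ring, and write $\hat f=f-f(x_0)$. Let $u_r$ be the view from which $z_r$ is computed. We write $\mathbb R[[\hat u_r]]$ for the subring of power series in the entries of $\hat u_r$.

**Lemma 4.2.** *For each $(i,j)$ there are $c_1,\dots,c_R\in\mathbb K$ such that*
$$\hat s_{ij}^{\,k}\in\sum_{r=1}^Rc_r\,\mathbb R[[\hat u_r]]\qquad\text{for all }k\ge0 .$$

*Proof.* In characteristic zero, a derivation of a field can be prescribed arbitrarily on an algebraically independent set. By Lemma 4.1, there is a derivation $\theta:\mathbb R\to\mathbb R$ that sends $\varphi^{(k)}(s_{ij}(x_0))/k!$ to $1$ and kills the other numbers listed there for row $i$.

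Apply $\theta$ to power series coefficient by coefficient. This is a derivation of $\mathbb R[[X]]$ that kills every input coordinate. It sends $\varphi(s_{ij})$ to $\hat s_{ij}^{\,k}$ and kills $\varphi(s_{ij'})$ for $j'\ne j$. By the quotient rule,
$$\theta o_i=\frac{v_j-o_i}{D_i}\,\hat s_{ij}^{\,k}. \tag{5}$$

Now write $z_r=g_r(\hat u_r)$, where $g_r$ is the Taylor series of the author's function. The chain rule gives
$$\theta z_r=(\theta g_r)(\hat u_r)+\sum_a(\partial_ag_r)(\hat u_r)\,\theta\hat u_{r,a}.$$
Here $\theta\hat u_{r,a}$ is zero if $u_{r,a}$ is an input coordinate, and is $\theta z_t$ minus a constant if $u_{r,a}=z_t$. Hence
$$\theta z_r\in\mathbb R[[\hat u_r]]+\sum_{t<r}J_{rt}\,\theta z_t,$$
where the series $J_{rt}$ do not depend on $\theta$. Unrolling this recursion puts $\theta o_i$ in $\sum_rc'_r\,\mathbb R[[\hat u_r]]$, with coefficients $c'_r$ that do not depend on $k$. Divide by the nonzero factor $(v_j-o_i)/D_i$ in (5). ∎

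### 4.2 Every Score Belongs to Some Device

**Lemma 4.3.** *Let $s\in\mathbb R[[X]]$ be nonconstant, and let $c_1,\dots,c_R\in\mathbb K$. If all of $1,s,s^2,\dots$ lie in $\mathcal M=\sum_rc_r\,\mathbb R[[\hat u_r]]$, then for some $r$ the gradient $\nabla s$ lies in the $\mathbb K$-span of the gradients of the entries of $u_r$.*

*Proof.* Suppose not, and drop the terms with $c_r=0$. We construct a differential operator that kills $\mathcal M$ but does not kill all powers of $s$.

Assume $\partial_1s\ne0$. Put $Y_1=(\partial_1s)^{-1}\partial_1$, and $Y_\ell=\partial_\ell-(\partial_\ell s)Y_1$ for $\ell\ge2$. These vector fields are dual to $s,X_2,\dots,X_n$. They commute, because each commutator is a vector field that kills all of these functions. Let $\mathcal D$ be the ring of operators generated by $\mathbb K$ and $Y_2,\dots,Y_n$. It is left Noetherian by the Hilbert basis theorem for skew polynomial rings [MR01, Theorem 1.2.9]. Also $[Y_1,\mathcal D]\subset\mathcal D$.

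By our assumption, for each $r$ there is a vector field $\xi_r$ over $\mathbb K$ that kills the entries of $u_r$ and satisfies $\xi_rs=1$. The last condition says that $\xi_r-Y_1\in\mathcal D$. Every $f\in c_r\mathbb R[[\hat u_r]]$ satisfies $\xi_rf=(\xi_rc_r/c_r)f$. So $Y_1f=B_rf$ for an operator $B_r\in\mathcal D$ that does not depend on $f$. By induction, $Y_1^kf=B_{r,k}f$, where
$$B_{r,0}=1,\qquad B_{r,k+1}=[Y_1,B_{r,k}]+B_{r,k}B_r\in\mathcal D.$$

The vectors $b_k=(B_{r,k})_r$ lie in a free left $\mathcal D$-module of finite rank, which is Noetherian. Hence $b_k=\sum_{\ell<k}A_\ell b_\ell$ for some $k$ and some $A_\ell\in\mathcal D$. The operator $Y_1^k-\sum_{\ell<k}A_\ell Y_1^\ell$ then kills every summand of $\mathcal M$.

On polynomials in $s$, the field $Y_1$ acts as $d/ds$, and $A_\ell$ acts as multiplication by $\alpha_\ell=A_\ell(1)$. Thus every real polynomial $h$ satisfies
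$$h^{(k)}(s)=\sum_{\ell<k}\alpha_\ell h^{(\ell)}(s).$$
Taking $h(s)=1,s,\dots,s^{k-1}$ in turn shows that every $\alpha_\ell$ is zero. Taking $h(s)=s^k$ gives $k!=0$, a contradiction. ∎

*Proof of Theorem 1.3.* Let $I_p$ be the set of positions $(i,j)$ for which $\nabla s_{ij}$ lies in the $\mathbb K$-span of the gradients of the final view of device $p$. By Lemmas 4.2 and 4.3, these sets cover $[N]^2$.

The Jacobian of the scores in $I_p$ has rank at most $W$ over $\mathbb K$. Its minors are polynomials, so it has rank at most $W$ at every real point. Lemma 3.1 gives $|I_p|\le(W+d^2)^2/(4d^2)$. Summing over $p$, we get $W+d^2\ge2Nd/\sqrt P$. ∎

**Remark 4.4 (Masks and heads).** Suppose that attention is restricted to a set $G$ of positions with at least two in each row. The proofs of Theorems 1.1 and 1.3 apply with $G$ in place of $[N]^2$, and the leading term becomes $2d\sqrt{|G|/P}$. This covers causal attention, after dropping the first row. It also covers $H$ heads with independent inputs, which form a block-diagonal mask and give the leading term $2Nd\sqrt{H/P}$.

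## 5 Communication Complexity with Bounded Memory

We cut each device's execution into epochs, as in [HK81, ITT04, SY24], and treat every epoch as a separate device.

*Proof of Theorem 1.4.* By Theorem 1.2 or Theorem 1.3, the hypothesis implies that every protocol of the given type on $T\le P^2$ devices has load at least $Nd/\sqrt T$. In particular, $W\ge Nd/\sqrt P$.

Start a new epoch at a device each time it has received $M$ more words. Simulate each epoch by its own device, which obtains its starting state from the preceding epoch, or from the input if it is the first. The result is a protocol of the same type with $T\le P(W/M+1)$ devices and load at most $2M$.

Let $\tau=N^2d^2/(4M^2)$. The initial states contain $Q$ and $K$, so $M\ge2Nd/P$ and $\tau\le P^2$. If $T<\tau$, then $2M\ge Nd/\sqrt T>2M$, which is impossible. Hence $T\ge\tau$, and
$$W\ \ge\ \frac{N^2d^2}{4PM}-M .$$
If $M\le Nd/(3\sqrt P)$, then $M\le N^2d^2/(9PM)$, and the right side is at least $N^2d^2/(8PM)$. Otherwise $W\ge Nd/\sqrt P>N^2d^2/(3PM)$. ∎

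## 6 Conclusion

For every number of devices and all sufficiently long contexts, exact softmax attention with $d'\le d$ has load $\Theta(Nd/\sqrt P+N^2d^2/(PM))$ among elementary protocols. Mesh-Attention and Ring Attention attain the two ends of this tradeoff. For differentially transcendental weight functions, the same tradeoff holds against all smooth protocols once $N\ge Pd$.

Our results concern exact real arithmetic and do not bound approximate algorithms. For $d'=d$, the leading constant remains between $2$ and about $4$. For softmax, we also leave open the range $P\gg\log^2(N/d)$.

That range needs more than the number-on-forehead structure. Let $J$ run over the $\lfloor k/2\rfloor$-subsets of $[k]$, and let player $\ell$ see every variable $y_{J,\ell'}$ with $\ell'\neq\ell$. The product
$$\Big(\sum_J\prod_{\ell\in J}y_{J,\ell}\Big)\Big(\sum_J\prod_{\ell\notin J}y_{J,\ell}\Big)$$
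equals $\sum_J\prod_{\ell}y_{J,\ell}$ plus monomials that are each visible to some player. So $O(k)$ words compute a generalized inner product with exponentially many terms, much as in Grolmusz's protocol [Gro94]. An exponential loss like the one in Lemma 3.5 is therefore inherent in that step.
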